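# Almost Isometric Is Not Enough: Lower Bounds for Accuracy Estimation in Universal Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal weak supervision learns the accuracies of noisy sources, without ground truth, by embedding the label space into a hypercube or a Euclidean space. One would hope that a small distortion costs little. We show that this can fail for every estimator. For any $m\ge2$ conditionally independent sources and any $\varepsilon>0$, we construct homogeneous label spaces of diameter at most one that embed into $\{\pm1\}^d$ with distortion at most $\varepsilon$. On them, estimating a source's expected distance from the true label to within $c/m^3$ takes $e^{\Omega_{m,\varepsilon}(d)}$ samples, where $c$ is an absolute constant. This holds even when the prior is uniform and all sources are equally accurate.

Without distortion the problem is easy. On any finite homogeneous space of diameter at most one with an isometric embedding, two equally accurate sources give error $O(n^{-1/4})$, whatever the dimension and the prior. The worst-case error is therefore discontinuous at $\varepsilon=0$. On commutative spaces there is no jump: for equally accurate sources and $\varepsilon\le1/2$, the worst-case error tends to exactly $\varepsilon/2$.

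## 1 Introduction

Weak supervision builds training sets from several cheap, noisy guesses at each label. Its central statistical task is to learn how accurate each source is when the true label is never seen.

Shin et al. (2022) proposed one method for labels in any metric space. Sources follow a distance-based exponential family, and their accuracies are estimated after an embedding into $\{\pm1\}^d$ or $\mathbb R^d$. For an isometric hypercube embedding and a two-valued label, their error bound is $O((\log d/n)^{1/4})$. For an embedding of distortion $\varepsilon$, they bound the inconsistency by a term linear in $\varepsilon$, given a consistent estimator for the embedded distances.

Many label spaces have no isometric embedding, so universality depends on combining the two guarantees. Can one reach error $O(\varepsilon)$ with a sample size that grows slowly with $d$? We show that one cannot, and we identify two settings where one can. All our spaces are finite, homogeneous and of diameter at most one, and all sources are conditionally independent.

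- **Any positive distortion.** Error below $c/m^3$ can require exponentially many samples in $d$, however small $\varepsilon$ is. So can deciding which of two groups of sources is more accurate (Theorem 4.3, our main result).
- **No distortion.** Two equally accurate sources give error $2.3\,n^{-1/4}$ for any prior, with no dependence on $d$ (Theorem 4.1).
- **Commutative spaces.** The same two sources give error $\varepsilon/2+2.3\,n^{-1/4}$. For $\varepsilon\le1/2$, neither the constant $1/2$ nor the exponent $1/4$ can be improved uniformly over such spaces (Theorem 4.2).

The lower bounds apply to every estimator, including those that use the original metric and no embedding.

## 2 Problem Formulation and Label Model

**Label spaces.** A *label space* is a metric space $(\mathcal Y,d_{\mathcal Y})$ with $N<\infty$ points and diameter at most one, together with a group $\Gamma$ of isometries acting transitively. Rankings under the normalized Kendall tau distance are an example.

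The space is *commutative* if all $\Gamma$-invariant $N\times N$ matrices commute. This holds for abelian groups with translation-invariant metrics, such as strings or linear codes under the Hamming distance.

**Modeling the sources.** We use the model of Shin et al. without correlation potentials. A label $y$ is drawn from a prior. Given $y$, the outputs $\lambda^1,\dots,\lambda^m$ are independent, with

$$P(\lambda^a=z\mid y)=K_{\theta_a}(y,z),\qquad K_\theta(y,z)=\frac{e^{-\theta d_{\mathcal Y}(y,z)}}{Z(\theta)},\qquad \theta\ge0. \tag{1}$$

We observe $n$ independent copies of $(\lambda^1,\dots,\lambda^m)$. The target is the mean parameter

$$\mu(\theta)=\sum_zK_\theta(y,z)\,d_{\mathcal Y}(y,z).$$

By transitivity, neither $Z$ nor $\mu$ depends on $y$. We call $\mu(0)-\mu(\theta)$ the source's *advantage* over random guessing. With true labels, a sample mean estimates $\mu(\theta)$ with error $O(n^{-1/2})$ on every space.

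**Embeddings.** For $g:\mathcal Y\to\mathbb R^d$, let $d_g(y,z)$ be a fixed multiple of $\|g(y)-g(z)\|^2$. On $\{\pm1\}^d$ this is a multiple of the Hamming distance. Following Shin et al., we say that $g$ has distortion at most $\varepsilon<1$ if

$$(1-\varepsilon)\,d_{\mathcal Y}\le d_g\le d_{\mathcal Y}.$$

**Worst-case error.** For $m$ sources sharing one parameter $\theta$, define

$$R(\varepsilon,m,n)=\sup_{\mathcal Y}\ \inf_{\hat\mu}\ \sup_{\theta,\ \text{prior}}\ \mathbb E|\hat\mu-\mu(\theta)|.$$

Here $\mathcal Y$ ranges over label spaces with an embedding of distortion at most $\varepsilon$, and the estimator may depend on $\mathcal Y$. Restricting to commutative spaces defines $R_{\rm com}$.

A shared parameter only strengthens a lower bound. Upper bounds need some assumption relating the sources: if the prior is uniform and $\theta_2=\dots=\theta_m=0$, the law of the data does not depend on $\theta_1$.

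## 3 Label Model Learning by Square Roots

Suppose $\theta_1=\theta_2=\theta$. After averaging over $\Gamma$, the joint law of $(\lambda^1,\lambda^2)$ is $K_\theta^2/N$, whatever the prior. We estimate this matrix and take a square root. Below, $\gamma$ is uniform on $\Gamma$, $e_y$ is a standard basis vector, and functions of symmetric matrices act on eigenvalues.

> **Algorithm 1: Square-Root Label Model**
>
> **Input:** outputs $\lambda^1(i),\lambda^2(i)$ for $i\le n$, and an embedding of distortion at most $\varepsilon$.
>
> 1. **Symmetrize distances:** $D(y,z)=\mathbb E_\gamma\, d_g(\gamma y,\gamma z)$.
> 2. **Symmetrize data:** $Q_i=\frac N2\,\mathbb E_\gamma\big[e_{\gamma\lambda^1(i)}e_{\gamma\lambda^2(i)}^{\top}+e_{\gamma\lambda^2(i)}e_{\gamma\lambda^1(i)}^{\top}\big]$ and $\hat Q=\frac1n\sum_iQ_i$.
> 3. **Return** $\hat\mu=\frac1N\operatorname{tr}\big(D\,|\hat Q|^{1/2}\big)+\varepsilon/2$.

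The algorithm uses $N\times N$ matrices. Our guarantees concern its sample size and not its running time.

## 4 Theoretical Analysis: Estimation Error & Inconsistency

Proofs are in Appendix C.

**Isometric Case.** An isometric embedding makes $K_\theta$ positive semidefinite, so the square root recovers it.

**Theorem 4.1.** *Suppose a label space has an isometric embedding and $\theta_1=\theta_2=\theta$. For every prior, Algorithm 1 satisfies $\mathbb E|\hat\mu-\mu(\theta)|\le2.3\,n^{-1/4}$.*

**Commutative Case.** Distortion can create negative eigenvalues, whose signs are lost in $K_\theta^2$. Commutativity limits the resulting bias.

**Theorem 4.2.** *Suppose a commutative label space has an embedding of distortion at most $\varepsilon$ and $\theta_1=\theta_2=\theta$. For every prior, Algorithm 1 has expected error at most $\varepsilon/2+2.3\,n^{-1/4}$. Conversely, for $0\le\varepsilon\le1/2$, $m\ge2$ and $n\ge1$,*

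$$R_{\rm com}(\varepsilon,m,n)\ge\max\Big\{\frac\varepsilon2,\ \frac{n^{-1/4}}{7\sqrt m}\Big\}.$$

**Distortion in General.** Without commutativity, the error need not shrink with $\varepsilon$.

**Theorem 4.3.** *Fix integers $m,B\ge2$ and $\varepsilon\in(0,1)$. There is $c=c(m,B,\varepsilon)>0$ such that, for all large $d$, there are a label space, an embedding of it into $\{\pm1\}^d$ of distortion at most $\varepsilon$, and parameters $\theta_+>\theta_->0$ with the following properties.*

1. *The two accuracies differ:*
$$\mu(\theta_-)-\mu(\theta_+)\ge(10Bm)^{-3},\qquad \mu(0)-\mu(\theta_+)\ge\tfrac B2\big(\mu(0)-\mu(\theta_-)\big)>0 .$$
2. *Take the uniform prior and assign $\theta_+$ or $\theta_-$ to each of the $m$ sources in any way. Exchanging $\theta_+$ and $\theta_-$ changes the law of $(\lambda^1,\dots,\lambda^m)$ by at most $e^{-cd}$ in total variation.*

*Hence, if $n\le e^{cd}/2$, every estimator of the first source's mean parameter has expected error at least $\frac14(10Bm)^{-3}$ under one of the two assignments.*

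Giving all sources the same parameter puts us in the setting of Theorem 4.1, except for the distortion. Mixed assignments show that the better group cannot be told from the worse group, even when their advantages differ by a large factor.

More sources do help, through the objective of the generalized majority vote.

**Proposition 4.4.** *On any label space with an embedding of distortion at most $\varepsilon$, for any prior and any $\theta_1,\dots,\theta_m$, the one-sample statistic*

$$\frac\varepsilon2+\min_z\frac1m\sum_aD(\lambda^a,z)$$

*estimates $\frac1m\sum_a\mu(\theta_a)$ with expected error at most $\varepsilon/2+m^{-1/2}$.*

**Corollary 4.5.** *For $m\ge2$, $n\ge1$ and $0<\varepsilon\le1/2$, the following bounds hold.*

| Quantity | Lower bound | Upper bound |
|---|---|---|
| $R(0,m,n)$ | $n^{-1/4}/(7\sqrt m)$ | $2.3\,n^{-1/4}$ |
| $R_{\rm com}(\varepsilon,m,n)$ | $\max\{\varepsilon/2,\ n^{-1/4}/(7\sqrt m)\}$ | $\varepsilon/2+2.3\,n^{-1/4}$ |
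| $R(\varepsilon,m,n)$ | $\max\{\varepsilon/2,\ (20m)^{-3}/2\}$ | $\varepsilon/2+m^{-1/2}$ |

For fixed $m$, the three rows are $\Theta(n^{-1/4})$, $\Theta(\varepsilon+n^{-1/4})$ and $\Theta(1)$. To reach error $\varepsilon$ with a sample size independent of the space, $\Omega(\varepsilon^{-1/3})$ equally accurate sources are necessary and $O(\varepsilon^{-2})$ suffice.

Theorem 4.3 does not contradict the distortion theorem of Shin et al., which presupposes a consistent estimator. It shows that such an estimator can need exponentially many samples.

## 5 The Hard Label Space

This section is an informal guide to the proof of Theorem 4.3.

**What agreement hides.** Let a label be a short list of items from a huge catalog. A source copies the item in position $i$ with probability proportional to $u_i$, and fills the remaining positions at random. An item copied by only one source looks like a filler. Thus $m$ sources reveal the power sums $\sum_iu_i^t$ for $2\le t\le m$, whereas accuracy depends on $\sum_iu_i$.

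For $m=3$, let $u$ consist of one $4$ and thirty-two $1$s, and let $v$ consist of twelve $2$s. Both have squares summing to $48$ and cubes summing to $96$. Their sums are $|u|=36$ and $|v|=24$.

**Making the noise symmetric.** Model (1) requires a symmetric kernel, so each label gets one list weighted by $u$ and one weighted by $v$. A good source copies between lists of the same kind, at a rate proportional to $|u|^2+|v|^2$. A bad source copies between lists of different kinds, at a rate proportional to $2|u||v|$. The data do not reveal which kind of list an item came from.

**Fitting both sources into one model.** A copied item costs about $\ln q$ in entropy, where $q$ is the catalog size. When the reward per copied item in (1) is also about $\ln q$, the two kinds of source are nearly tied. We take many independent blocks and break the tie by a tiny change in the metric. One value of $\theta$ then selects the good source, and a slightly smaller value selects the bad one.

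## 6 Conclusion

An almost isometric embedding can leave accuracy estimation exponentially harder than an isometric one. On commutative spaces with equally accurate sources, the cost of distortion is linear, with sharp constant $1/2$.

We have not determined the exact dependence on $m$ in the general case, which lies between $m^{-3}$ and $m^{-1/2}$. Theorem 4.3 concerns mean parameters and the ordering of sources. It does not give a lower bound on the excess error of pseudolabels.

## A Glossary

| Symbol | Definition |
|---|---|
| $N,\ m,\ n$ | numbers of labels, sources and samples |
| $d,\ \varepsilon$ | dimension and distortion of the embedding |
| $K_\theta,\ \mu(\theta)$ | source kernel and its mean parameter |
| $D$ | embedded distance averaged over $\Gamma$ |
| $q,\ k,\ L$ | catalog size, list length and number of blocks |

## B Related Work

**Weak supervision.** The closest work after Shin et al. is that of Vishwakarma et al. (2022), who remove distortion using pseudo-Euclidean embeddings. Their near-consistency bound needs further assumptions, and it depends polynomially on the embedding dimension and the support size of the prior. Their model uses squared distances, and Theorem 4.3 covers it by passing to the metric $\sqrt{d_{\mathcal Y}}$. Our spaces have $\log N=\Theta(d)$, so a power of the support size is unavoidable on them, whichever embedding is used.

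Earlier lower bounds for label models include the $\sqrt{m/n}$ bound of Fu et al. (2020) and the structure-learning bound of Varma et al. (2019), both for binary labels. We know of no earlier lower bound in terms of distortion.

**Square-root estimators.** Recovering symmetric noise as a square root appears in deconvolution (Delaigle et al., 2008) and in learning from inter-rater agreement (Bucarelli et al., 2023). Our additions are the dimension-free rate and the sharp effect of distortion. Positivity of $K_\theta$ in the isometric case is due to Schoenberg (1938). Fourier methods for functions of matrices are standard (see Aleksandrov and Peller, 2010). Our bias bound adapts the majorant argument of Hardy and Littlewood (1935).

**Moment matching.** The invisibility of rarely copied items is familiar from capture–recapture (Link, 2003). Reweighting moment-matched measures by a negative power of $x$ follows Wu and Yang (2019). The additional work here is to realize this ambiguity with symmetric kernels, inside the one-parameter family (1), on an almost isometrically embedded space.

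## C Proof of Theorems

We use Le Cam's two-point bound. Suppose two targets differ by $\Delta$, and the corresponding laws of the full dataset are within $\delta$ in total variation. Then every estimator has expected error at least $\Delta(1-\delta)/2$ at one of them. This gives the last sentence of Theorem 4.3 from its two parts.

### C.1 Distortion in General: Theorem 4.3

Put $k=108B^3m^3$.

**Step 1: Weights with matching moments.** Let $\alpha$ be the law of $(1-\cos\varphi)/2$ for uniform $\varphi$.

We use a result of Kane (2015), in the form given by Gilboa and Peled (2017, Proposition 2.1). Let $W\ge0$ be integrable on the circle with $I=\int W>0$. Suppose the integer $k$ satisfies

$$k>\frac I2\,\sup_p\frac{\int|p'|}{\int pW},$$

where $p$ ranges over nonzero nonnegative trigonometric polynomials of degree at most $m$. Then there are $k$ nodes $\varphi_i$ with $\int pW=\frac Ik\sum_ip(\varphi_i)$ for all trigonometric polynomials $p$ of degree at most $m$.

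**Lemma C.1.** *If a measure $\omega$ on $[0,1]$ has mass $k$ and $\omega\ge4m\alpha$, then some $w\in[0,1]^k$ satisfies $\sum_iw_i^t=\int x^t\,d\omega$ for $1\le t\le m$.*

*Proof.* Lift $\omega$ to an even measure on the circle through $x=(1-\cos\varphi)/2$. Convolve it with the uniform law on $[-\delta,\delta]$. The result has mass $k$ and a density $W\ge2m/\pi$.

Bernstein's inequality $\int|p'|\le m\int|p|$ bounds the supremum above by $\pi/2<2$. So $W$ has a quadrature with $k$ nodes of weight one. Each $x^t$ is a trigonometric polynomial of degree $t$. Let $\delta\to0$ along a sequence on which the nodes converge. ∎

Write $p_t(w)=\sum_iw_i^t$ and $|w|=p_1(w)$. For $q\ge k$, let

$$\bar w=(w,0,\dots,0)-\tfrac{|w|}q\mathbf 1\in\mathbb R^q.$$

**Lemma C.2.** *For all large $q$ there are $u,v\in[0,\infty)^k$ with $|u|=1$, $|v|=1/B$ and $p_t(\bar u)=p_t(\bar v)$ for $1\le t\le m$.*

*Proof.* For $r\ge m$, let $x_1,\dots,x_r$ be the roots of the shifted Chebyshev polynomial $T_r(1-2x)=\prod_j(1-x/x_j)$. Differentiating at $0$ gives $\sum_j1/x_j=2r^2$.

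Let $\nu_r$ put mass $1/(rx_j^2)$ at $x_j$. It has first moment $2r$ and mass at most $4r^3$. Gauss–Chebyshev quadrature gives

$$\int x^t\,d\nu_r=\frac1r\sum_jx_j^{t-2}=\int x^{t-2}\,d\alpha\qquad(2\le t\le m).$$

Set $\omega_u=\nu_{(3B-2)m}+8m\alpha$ and $\omega_v=\nu_m+8m\alpha$. Both have mass at most $k$, and we add atoms at $0$ to make both masses exactly $k$. Their moments of orders $2,\dots,m$ agree, and their first moments are $6Bm$ and $6m$. Lemma C.1 applied to $\omega_u$ gives a vector $u$ that does not depend on $q$.

For $t\ge2$, the binomial theorem shows that $p_t(\bar w)-p_t(w)$ is $1/q$ times a polynomial in $1/q$ and $p_1(w),\dots,p_{t-1}(w)$. Fix $p_1(v)=6m$. The equations $p_t(\bar v)=p_t(\bar u)$ then determine the required values of $p_2(v),\dots,p_m(v)$ recursively. As $q\to\infty$, these values tend to the moments of $\omega_v$.

There is a unique polynomial $\pi_q$ of degree at most $m$ such that $\omega_v+\pi_q\alpha$ has mass $k$, first moment $6m$ and the required higher moments. It tends to zero uniformly, so $\omega_v+\pi_q\alpha\ge4m\alpha$ for large $q$. Lemma C.1 now gives $v$. Divide both vectors by $6Bm$. ∎

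**Step 2: One block.** Let $\mathcal I$ be the set of ordered lists of $k$ distinct elements of $[q]$. A block is a triple

$$y=(s,x^0,x^1)\in\mathcal Z:=\{0,1\}\times\mathcal I^2.$$

We regard $x^j$ as a list from catalog $j$. The list $x^s$ carries the weights $u$, and the other list carries $v$. If $x^j$ carries $w$, put

$$F_j(y)=\sum_iw_i\big(e_{x^j_i}-\mathbf 1/q\big)\in\mathbb R^q .$$

Let $\Gamma_1$ be generated by the permutations of each catalog and the swap $(s,x^0,x^1)\mapsto(1-s,x^1,x^0)$. It acts transitively on $\mathcal Z$, and the swap exchanges $F_0$ and $F_1$.

Let $o(y,z)\in[0,2k]$ count the items common to $y$ and $z$, summed over the two catalogs. Define

$$\kappa_+(y,z)=2\cdot\mathbb 1\{s(y)=s(z)\}\prod_{j=0,1}\big(1+q\langle F_j(y),F_j(z)\rangle\big).$$

Define $\kappa_-$ in the same way with $s(y)\ne s(z)$. The functions $o$ and $\kappa_\pm$ are symmetric and $\Gamma_1$-invariant.

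**Lemma C.3.** *Let $A=(1+k)^{2k}$.*

- *(a) Each $\kappa_\pm(y,\cdot)$ is a probability density with respect to the uniform law on $\mathcal Z$.*
- *(b) Draw $y$ uniformly, and then draw $z^a\sim\kappa_{\sigma_a}(y,\cdot)$ independently for $a\le m$. The law of $(z^1,\dots,z^m)$ is unchanged when all the signs $\sigma_a$ are reversed.*
- *(c) For uniform $z$, we have $\mathbb E\,o(y,z)=2k^2/q$ and $\mathbb E\,q^{o(y,z)}\le A$.*
- *(d) For $z\sim\kappa_\pm(y,\cdot)$, both $\mathbb E\,o$ and $\mathbb E\log_q\kappa_\pm$ tend to $b_\pm$ as $q\to\infty$, where $b_+=1+B^{-2}$ and $b_-=2/B$.*

*Proof.* (a) Consider lists $x,x'$ in the same catalog, carrying weights $w,w'$. Their factor in $\kappa_\pm$ equals

$$1-|w||w'|+q\sum_{i,i'}w_iw'_{i'}\,\mathbb 1\{x_i=x'_{i'}\}. \tag{2}$$

Since $|w||w'|\le1$, this is the density of a mixture. With probability $w_iw'_{i'}$, plant $x_i$ in position $i'$ of an otherwise uniform list. With the remaining probability, draw a uniform list.

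(b) Given $s(y)$, the vectors $F_0(y)$ and $F_1(y)$ are independent uniform rearrangements of $\bar u$ and $\bar v$, in some order. For fixed $z^1,\dots,z^m$, the product

$$\prod_a\big(1+q\langle F_j(y),F_j(z^a)\rangle\big)$$

is a polynomial of degree at most $m$ in $F_j(y)$. Its average over rearrangements is a symmetric polynomial of degree at most $m$, and hence a function of $p_1,\dots,p_m$. By Lemma C.2, this average does not depend on $s(y)$.

So the joint density is a factor free of $\sigma$, times the probability over $s(y)$ that all $m$ conditions on the bits hold. Replacing $s(y)$ by $1-s(y)$ shows that this probability is the same for $\sigma$ and $-\sigma$.

(c) A given item lies in a uniform list with probability $k/q$, which gives the mean. Any $t$ given items all lie in it with probability at most $(k/q)^t$. So each catalog contributes to $\mathbb E\,q^o$ a factor of at most $\sum_t\binom kt k^t=(1+k)^k$.

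(d) The expected number of planted items is $b_\pm$. Every other position holds a common item with probability at most $k/q$. Thus $b_\pm\le\mathbb E\,o\le b_\pm+2k^2/q$.

By (2), $\kappa_\pm\le8q^o$. By Jensen's inequality and (c), $\mathbb E\log_q(q^o/\kappa_\pm)\le\log_qA$. Since $A\ge8$, we obtain $|\mathbb E\,o-\mathbb E\log_q\kappa_\pm|\le\log_qA\to0$. ∎

**Step 3: The metric.** Set

$$\tau=\frac{\varepsilon}{(10B)^3},\quad \eta=\frac\tau{100},\quad \beta_\pm=1-2\tau\pm\tau,\quad h_\pm=\frac{b_\pm+4\tau}{1-2\tau},\quad M=2k+16\tau .$$

Then $h_\pm<3/2$ and $4\tau\le h_\pm-b_\pm\le7\tau$. Also $h_+-h_-\ge b_+-b_-=(1-1/B)^2\ge1/4$.

Fix $q$ so large that Lemma C.2 applies, $A\le q^\tau$, $2k^2/q\le\tau$, and the expectations in Lemma C.3(d) are within $\eta/2$ of their limits. All of these constants depend only on $m$, $B$ and $\varepsilon$.

Let $\mathcal Y=\mathcal Z^L$ and $\Gamma=\Gamma_1^L$. Put

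$$J(y,z)=\sum_lo(y_l,z_l),\qquad \mathcal K_\pm(y,z)=\prod_l\kappa_\pm(y_l,z_l),\qquad \Lambda_\pm=\log_q\mathcal K_\pm .$$

Define the typical sets

$$\mathcal T_\pm=\{(y,z):\ |J-b_\pm L|\le\eta L,\ \ |\Lambda_\pm-b_\pm L|\le\eta L\}.$$

They are symmetric and $\Gamma$-invariant. They avoid the diagonal, where $J=2kL$. They are disjoint because $\mathcal K_+$ and $\mathcal K_-$ have disjoint supports.

Under $z\sim\mathcal K_\pm(y,\cdot)$, both $J$ and $\Lambda_\pm$ are sums of $L$ i.i.d. bounded variables. Hoeffding's inequality gives $c_1>0$, independent of $L$ and $y$, such that

$$P_{z\sim\mathcal K_\pm(y,\cdot)}\big((y,z)\notin\mathcal T_\pm\big)\le4e^{-c_1L}. \tag{3}$$

Now define $d_{\mathcal Y}=1-H/(ML)$, where

$$H(y,z)=\begin{cases}ML&\text{if }y=z,\\ h_\pm L+(\Lambda_\pm-b_\pm L)/\beta_\pm&\text{on }\mathcal T_\pm,\\ J&\text{otherwise.}\end{cases}$$

On $\mathcal T_\pm$ we have $|H-h_\pm L|\le2\eta L$. It follows that

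$$J\le H\le J+8\tau L\qquad\text{whenever }y\ne z. \tag{4}$$

Write $d_{\mathcal Y}=(2kL-J)/(ML)+\xi$. The first term is a multiple of the size of the symmetric difference of the item sets, so it is a pseudometric. The function $\xi$ is symmetric and vanishes on the diagonal. By (4), it takes values in $[8\tau/M,16\tau/M]$ elsewhere, so it is a metric. Hence $d_{\mathcal Y}$ is a $\Gamma$-invariant metric. Its diameter is at most one because $H\ge0$.

**Step 4: The embedding.** Let

$$d_0=\frac{2kL-J}{ML}+\frac{16\tau}M\,\mathbb 1\{y\ne z\}.$$

Outside $\mathcal T_+\cup\mathcal T_-$ we have $d_{\mathcal Y}=d_0$. On these sets, $d_0\ge1/2$ and $0\le d_0-d_{\mathcal Y}\le\tau$. Thus $(1-2\tau)d_0\le d_{\mathcal Y}\le d_0$.

Draw a random function $\chi:\mathcal Y\to\{\pm1\}$ as follows. With probability $q/(q+32\tau)$, choose a block, a catalog and an item uniformly, and let $\chi$ record whether the item is listed there. Otherwise, let $\chi$ be a uniformly random function. For $y\ne z$,

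$$P(\chi(y)\ne\chi(z))=\frac{M\,d_0(y,z)}{q+32\tau}\ge\frac{16\tau}{q+1}.$$

Take $d$ independent copies of $\chi$ as coordinates, and recall that $\ln N=L\ln|\mathcal Z|$. The Chernoff bound and a union bound give $C$, independent of $L$, with the following property. If $d\ge CL$, then with positive probability all Hamming distances are within a factor $1\pm\tau$ of their means.

After rescaling, such an embedding has distortion at most

$$1-\frac{(1-\tau)(1-2\tau)}{1+\tau}\le4\tau\le\varepsilon.$$

We take $L=\lfloor d/C\rfloor$.

**Step 5: The two sources.** For a sign $\sigma$, put $\theta_\sigma=\beta_\sigma ML\ln q$. Then $K_{\theta_\sigma}(y,z)$ is proportional to $q^{\beta_\sigma H(y,z)}$. For any two signs $\sigma,\sigma'$,

$$\beta_\sigma h_{\sigma'}-b_{\sigma'}=4\tau+\sigma\tau h_{\sigma'}.$$

Let $\zeta=\beta_\sigma h_\sigma-b_\sigma$, so that $\zeta\ge2\tau$. Fix $y$, and split the average of $q^{\beta_\sigma H}$ over uniform $z$ into three parts.

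- On $\mathcal T_\sigma$, we have $q^{\beta_\sigma H}=q^{\zeta L}\mathcal K_\sigma$ exactly. By (3), this part is at least $q^{\zeta L}/2$ for large $L$.
- On $\mathcal T_{-\sigma}$, we have
$$\beta_\sigma H-\Lambda_{-\sigma}\le\big(\zeta-\tau(h_+-h_-)+3\eta\big)L\le(\zeta-\tau/5)L.$$
Since $\mathcal K_{-\sigma}(y,\cdot)$ is a density, this part is at most $q^{(\zeta-\tau/5)L}$.
- Elsewhere, $\beta_\sigma H\le J$. This includes the diagonal, because $(1-\tau)(2k+16\tau)\le2k$. By Lemma C.3(c), this part is at most $A^L\le q^{(\zeta-\tau)L}$.

So $K_{\theta_\sigma}(y,\cdot)$ puts mass at most $4q^{-\tau L/5}$ outside $\mathcal T_\sigma$. Conditioned on $\mathcal T_\sigma$, it coincides with the law $\mathcal K_\sigma(y,\cdot)$ conditioned on $\mathcal T_\sigma$. By (3), the two laws are within

$$\delta_L=4q^{-\tau L/5}+4e^{-c_1L}$$

in total variation.

Replacing every $K_{\theta_{\sigma_a}}$ by $\mathcal K_{\sigma_a}$ therefore changes the joint law of the outputs by at most $m\delta_L$. After this replacement the blocks are independent under the uniform prior, so Lemma C.3(b) makes the law invariant under reversing all signs. The two original laws thus differ by at most $2m\delta_L$. This is at most $e^{-cd}$ for some $c>0$ and all large $d$, which proves part 2.

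**Step 6: The accuracies.** We have $M(1-\mu(\theta))=\mathbb E H/L$, and $0\le H/L\le M$ everywhere. Under $\theta_\pm$, with probability tending to one as $L\to\infty$, $H/L$ is within $7\tau+2\eta$ of $b_\pm$. For large $L$, therefore,

$$|M(1-\mu(\theta_\pm))-b_\pm|\le9\tau .$$

It follows that

$$\mu(\theta_-)-\mu(\theta_+)\ge\frac{1/4-18\tau}{217B^3m^3}\ge(10Bm)^{-3}.$$

Everywhere $H\le J+16\tau L$, so Lemma C.3(c) gives $0\le M(1-\mu(0))\le17\tau$. Hence $M(\mu(0)-\mu(\theta_\pm))$ is within $26\tau$ of $b_\pm$. Since $\tau\le(10B)^{-3}$, we have $b_->26\tau$ and $b_+-26\tau\ge\frac B2(b_-+26\tau)$. This proves part 1. ∎

### C.2 Upper Bounds in Theorems 4.1 and 4.2

Write $K=K_\theta$ and $\mu=\mu(\theta)$. The matrix $K$ is symmetric, doubly stochastic and $\Gamma$-invariant.

The matrix $D$ is also invariant, and $(1-\varepsilon)d_{\mathcal Y}\le D\le d_{\mathcal Y}$ entrywise. Let $c_0\le1$ be its common row mean, and put $G=c_0\mathbf 1\mathbf 1^\top-D$. Then $G\mathbf 1=0$. As $D$ is an average of squared Euclidean distance matrices, $x^\top Dx\le0$ for $x\perp\mathbf 1$. Hence $G\succeq0$. With $\phi(y)=G^{1/2}e_y$,

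$$D(y,z)=c_0-\langle\phi(y),\phi(z)\rangle,\qquad\|\phi(y)\|^2=c_0\le1. \tag{5}$$

Since $|\hat Q|^{1/2}\mathbf 1=\mathbf 1$, we have $\hat\mu-\varepsilon/2=c_0-\operatorname{tr}(G|\hat Q|^{1/2})/N$. Define the population version

$$\bar\mu=c_0-\operatorname{tr}(G|K|)/N.$$

**Sampling error.** Condition on the true labels. The matrices $Q_i$ are independent, symmetric and doubly stochastic, so they have norm at most one. Their common mean is $Q=K^2$, because

$$\mathbb E\,Q_i(z,z')=N\,\mathbb E_\gamma\big[K(\gamma y_i,z)K(\gamma y_i,z')\big]=K^2(z,z').$$

Thus $\mathbb E\|(\hat Q-Q)f\|\le n^{-1/2}$ for every deterministic unit vector $f\in\mathbb C^N$. Duhamel's formula reads

$$e^{it\hat Q}-e^{itQ}=i\int_0^te^{i(t-s)\hat Q}(\hat Q-Q)e^{isQ}\,ds .$$

The left factor in the integrand is unitary, and $e^{isQ}f$ is a deterministic unit vector. So, for real unit $f$ and $t\ge0$,

$$\mathbb E\big|f^\top(\cos t\hat Q-\cos tQ)f\big|\le\min\{2,\ t/\sqrt n\}.$$

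The identity $|x|^{1/2}=(2\pi)^{-1/2}\int_0^\infty(1-\cos tx)\,t^{-3/2}\,dt$ now gives

$$\mathbb E\big|f^\top(|\hat Q|^{1/2}-|K|)f\big|\le\frac1{\sqrt{2\pi}}\int_0^\infty\min\Big\{2,\frac t{\sqrt n}\Big\}\,t^{-3/2}\,dt=\frac{4}{\sqrt\pi}\,n^{-1/4}.$$

Sum this over an eigenbasis of $G/N$, whose eigenvalues are nonnegative and total at most one. We obtain

$$\mathbb E|\hat\mu-\varepsilon/2-\bar\mu|\le2.3\,n^{-1/4}. \tag{6}$$

**Isometric case.** Here $D=d_{\mathcal Y}$, so $K$ is a positive multiple of the entrywise exponential of $\theta G$. By the Schur product theorem, $K\succeq0$. Thus $\bar\mu=\operatorname{tr}(DK)/N=\mu$, and (6) proves Theorem 4.1.

**Commutative case.** By (6) and $\mu\le1$, it suffices to show that $(1-\varepsilon)\mu\le\bar\mu\le\mu$.

Since $|K|\succeq K$, we have $\bar\mu\le\operatorname{tr}(DK)/N\le\mu$. If $\theta=0$, then $|K|=K$ and the lower bound is immediate. So let $\theta>0$.

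Let $S=\operatorname{sign}(K)$, with $\operatorname{sign}(0)=1$. This matrix is orthogonal. It commutes with $G$, because $K$ does. The matrix $\Psi=GS$ therefore has entries $\langle\phi(y),S\phi(z)\rangle$.

Take $y,z$ independent and uniform, and put $V_j=\mathbb E\,\phi(y)^{\otimes j}$. Then

$$\mathbb E\,\Psi(y,z)^j=\langle V_j,S^{\otimes j}V_j\rangle\le\|V_j\|^2=\mathbb E\,G(y,z)^j.$$

Summing the exponential series at $t=\theta/(1-\varepsilon)$ gives

$$\mathbb E\,e^{-t(c_0-\Psi(y,z))}\le\mathbb E\,e^{-tD(y,z)}\le\mathbb E\,e^{-\theta d_{\mathcal Y}(y,z)}.$$

Equivalently, $\exp(\theta d_{\mathcal Y}-t(c_0-\Psi))$ has mean at most one under the joint law $K(y,z)/N$. Under this law, $d_{\mathcal Y}$ has mean $\mu$, and $c_0-\Psi$ has mean $c_0-\operatorname{tr}(GSK)/N=\bar\mu$. Jensen's inequality yields $\theta\mu\le t\bar\mu$, as required. ∎

### C.3 Lower Bounds in Theorem 4.2

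**The sampling term.** This is the usual two-point argument for a singular mixture. Take $\mathcal Y=\{\pm1\}$ with unit distance and the uniform prior. Compare $\mu=1/2$ with $\mu=(1-\delta)/2$, where $\delta=m^{-1/2}n^{-1/4}$.

The likelihood ratio of one sample is $\sum_U\delta^{|U|}\prod_{a\in U}\lambda^a$, where $U$ ranges over subsets of $[m]$ of even size. Its second moment under $\mu=1/2$ is at most $\cosh(m\delta^2)\le e^{1/(2n)}$. The total variation for $n$ samples is thus at most $\frac12\sqrt{e^{1/2}-1}<0.41$. Le Cam's bound gives error at least $\delta/7$.

**The distortion term.** Let $0<\varepsilon\le1/2$, and take $\mathcal Y=\mathbb F_p^r$ for an odd prime $p$, with the uniform prior. For $y\ne z$, set

$$d_{\mathcal Y}(y,z)=1-\varepsilon\,\mathbb 1\{(y-z)\cdot(y-z)=0\}.$$

This is a translation-invariant metric. The one-hot embedding has distortion at most $\varepsilon$.

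Fix $p$ and $\theta$, and let $r\to\infty$. Write $\mathrm e(x)=e^{2\pi ix/p}$. For $t\ne0$, the Gauss sum formula gives $|\mathbb E_y\,\mathrm e(t\,y\cdot y+w\cdot y)|=p^{-r/2}$ for every $w$. In particular, $y\cdot y$ is asymptotically uniform on $\mathbb F_p$.

Let $\psi$ be the function on $\mathbb F_p$ that has mean one and is proportional to $e^{\theta\varepsilon\mathbb 1\{x=0\}}$. The density of $K_\theta(y,\cdot)$ with respect to the uniform law is within $o(1)$ in $L^1$ of $\psi((z-y)\cdot(z-y))$.

Expand $\psi$ in characters. Its coefficients have modulus at most one, and the constant coefficient equals one. Up to $o(1)$ in $L^1$, the joint density of the outputs is therefore $1$ plus a combination, with coefficients of modulus at most one, of the terms

$$\mathbb E_y\,\mathrm e\Big(\sum_at_a\,(\lambda^a-y)\cdot(\lambda^a-y)\Big),\qquad t\in\mathbb F_p^m\setminus\{0\}.$$

If $\sum_at_a\ne0$, the term has modulus $p^{-r/2}$. Otherwise it vanishes unless $\sum_at_a\lambda^a=0$, an event of uniform probability $p^{-r}$. So the total variation between the output laws at $\theta$ and at $0$ tends to zero. Meanwhile,

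$$\mu(0)-\mu(\theta)\to\varepsilon\Big(\frac{e^{\theta\varepsilon}}{e^{\theta\varepsilon}+p-1}-\frac1p\Big).$$

Apply Le Cam's bound with $n$ fixed. Letting $r$, then $\theta$, then $p$ tend to infinity gives $R_{\rm com}\ge\varepsilon/2$. ∎

### C.4 Proposition 4.4 and Corollary 4.5

Condition on $y$. Since $Z(\theta)$ does not depend on the center,

$$0\le\mathrm{KL}\big(K_\theta(y,\cdot)\,\|\,K_\theta(z,\cdot)\big)=\theta\big(\mathbb E\,d_{\mathcal Y}(\lambda,z)-\mu(\theta)\big),\qquad\lambda\sim K_\theta(y,\cdot).$$

Thus $\mathbb E\,d_{\mathcal Y}(\lambda^a,z)\ge\mu(\theta_a)$ for every $z$, with equality at $z=y$. When $\theta_a=0$, equality holds for every $z$ by transitivity.

Let $\mu_*=\frac1m\sum_a\mu(\theta_a)$. It follows that $\min_z\frac1m\sum_a\mathbb E\,D(\lambda^a,z)$ lies in $[(1-\varepsilon)\mu_*,\mu_*]$. By (5), the empirical objective differs from its mean, uniformly in $z$, by at most

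$$\Big\|\frac1m\sum_a\big(\phi(\lambda^a)-\mathbb E\phi(\lambda^a)\big)\Big\|.$$

By independence, this has expectation at most $m^{-1/2}$, which proves Proposition 4.4.

The first two rows of Corollary 4.5 follow from Theorems 4.1 and 4.2, together with $R_{\rm com}\le R$. In the third row, the upper bound is Proposition 4.4, and the term $\varepsilon/2$ comes from Theorem 4.2. For the remaining term, apply Theorem 4.3 with $B=2$ and all sources given the same parameter. Then use Le Cam's bound and let $d\to\infty$ with $n$ fixed. ∎
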